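# Random Reshuffling Dominates Stochastic Gradient Descent with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Reshuffling (RR) was recently shown to dominate Stochastic Gradient Descent (SGD) on smooth convex finite sums, for stepsizes that do not shrink with the number $n$ of components. That comparison holds in expectation. We prove a high-probability bound for RR under the same assumptions, for every epoch-wise stepsize schedule bounded away from $2/L$. Write $p=\log(3/\delta)$ and suppose $p\le n$. After $K$ epochs with a constant stepsize $\eta\le 1/(pL)$, the error is
$$O\Big(\frac{D^2}{\eta nK}+\Big(1+\frac pK\Big)\min\{1,\eta nL\}\,\eta\sigma_\star^2\Big)$$
with probability at least $1-\delta$, and we give a matching lower bound. Thus the noise term does not depend on the confidence level once $K\ge p$. SGD has no such property: its noise term exceeds that of tuned RR by a factor $\Omega(\sqrt{\min\{p,K\}})$, even where the expected rates coincide. Our theorem also sharpens the known bound in expectation, by choosing between its two noise regimes separately in each direction.

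## 1 Introduction

Many learning problems ask for a minimizer of a finite sum $f=\frac1n\sum_{i=1}^nf_i$. Stochastic Gradient Descent (SGD) draws a component independently at every step. Implementations usually use Random Reshuffling (RR), which makes $K$ passes over the components, each in a fresh uniformly random order.

Suppose the components are convex and $L$-smooth. Let $D$ be the initial distance to a minimizer and $\sigma_\star^2$ the gradient variance there. Liu (2026a) proved that the average iterate of RR with stepsize $\eta\le 1/(6L)$ has expected error at most of order
$$\frac{D^2}{\eta nK}+\min\{1,\eta nL\}\,\eta\sigma_\star^2. \tag{1}$$
This is never worse than the rate of SGD. Liu (2026b) extended the bound to $\eta<2/L$ and showed that (1) is sharp for $\eta\le1/L$. The worst-case expected error is therefore understood. In particular, tuned RR and tuned SGD have the same expected rate until $K$ reaches order $nL^2D^2/\sigma_\star^2$.

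These results say little about the reliability of a single run. Markov's inequality multiplies (1) by $1/\delta$ at failure probability $\delta$. Keeping the best of $\log(1/\delta)$ independent runs divides the number of epochs in each run by $\log(1/\delta)$. The usual martingale analysis of SGD does not apply, because the gradients of RR are biased, and the symmetry used to control this bias holds only after taking expectations. This leads to our question:

*How much does high confidence cost for RR, and does RR pay less than SGD?*

### 1.1 Our Contributions

Let $p=\log(3/\delta)$. For this overview, assume $p\le n$.

- We prove a high-probability bound for RR for all epoch-wise stepsizes at most $(2-\varepsilon)/L$ (Theorem 1). It needs no bounded-gradient or light-tail assumption, and contains no factor $\log n$ or $\log K$. After tuning (Corollary 1), it reads
$$\frac{pLD^2}{nK}+\min\Big\{\frac{\sigma_pD}{\sqrt{nK}},\Big(\frac{L\sigma_p^2D^4}{nK^2}\Big)^{1/3}\Big\},\qquad \sigma_p^2=\Big(1+\frac pK\Big)\sigma_\star^2 .$$
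- We prove matching lower bounds for RR with constant stepsizes, and show that SGD must pay $\sigma_\star D\sqrt{p/(nK)}$ under every deterministic schedule (Theorem 2). The advantage of RR thus appears long before $K\asymp nL^2D^2/\sigma_\star^2$.
- The same proof recovers (1) and improves it when curvature is anisotropic. For linear models, the term $\eta^2nL\sigma_\star^2$ can shrink by a factor of order $n$. One argument covers both branches of the minimum in (1), as asked for by Liu (2026a).

### 1.2 Related Work

Mishchenko et al. (2020) and Nguyen et al. (2021) proved (1) for $\eta\lesssim1/(nL)$, and Cai et al. (2024) gave data-dependent refinements of the small-stepsize theory. Nagaraj et al. (2019) allowed large stepsizes for Lipschitz components. The closest works are Liu (2026a, 2026b). Chen and Zhang (2026) and Liu et al. (2026) study the last iterate at large stepsizes. All these rates are in expectation.

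High-probability bounds for RR are known under the Polyak–Łojasiewicz condition (Ahn et al., 2020; Yun et al., 2022) and for nonconvex stationarity (Yu and Li, 2023). They use stepsizes inversely proportional to the epoch length, together with union bounds over the run. General tail bounds for stable algorithms (Feldman and Vondrák, 2019) assume uniform stability and bounded losses, neither of which is available here. To our knowledge, no high-probability counterpart of (1) was known.

## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $\|x\|_H^2=x^\top Hx$. For matrices, $\|\cdot\|$ is the operator norm. The Bregman divergence of $g$ is $\mathrm B_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on the parameter $\varepsilon$ of Theorem 1. They are absolute in Corollary 1, Theorems 2 and 3, and Lemmas 3 and 4.

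**Objective.** We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, with each $f_i$ differentiable.

**Assumptions.**

**Assumption 1 (Minimizer).** $f$ attains its minimum $f_\star$ at a point $x_\star$.

**Assumption 2 (Convexity).** All the $f_i$ are convex.

**Assumption 3 (Smoothness).** There are matrices $H_i\succeq0$, not all zero, with $\mathrm B_{f_i}(x,y)\le\frac12\|x-y\|_{H_i}^2$ for all $x,y$.

Ordinary $L_i$-smoothness is the case $H_i=L_iI$, so we assume no more than Liu (2026a). Put $L_i=\|H_i\|$, $\hat L=\max_iL_i$, $\bar L=\frac1n\sum_iL_i$, and
$$g_i=\nabla f_i(x_\star),\qquad \Sigma_\star=\frac1n\sum_ig_ig_i^\top,\qquad \sigma_\star^2=\operatorname{tr}\Sigma_\star,\qquad h_i(x)=\mathrm B_{f_i}(x,x_\star).$$
Then $\sum_ig_i=0$, $\nabla f_i=\nabla h_i+g_i$, $h_i\ge0$, and $h:=\frac1n\sum_ih_i=f-f_\star$.

**Lemma 1.** For all $i,x,y$:

(a) $\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\hat L\,\mathrm B_{f_i}(x,y)$. In particular, $\|\nabla h_i\|^2\le2\hat Lh_i$.

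(b) The map $x\mapsto x-\eta\nabla f_i(x)$ is nonexpansive for $0\le\eta\le2/\hat L$.

(c) $|\sqrt{h_i(x)}-\sqrt{h_i(y)}|\le\|x-y\|_{H_i}/\sqrt2$.

*Proof.* Parts (a) and (b) are standard forms of co-coercivity (Nesterov, 2018). For (c), let $v=y-x$. The quadratic $h_i(x)+t\langle\nabla h_i(x),v\rangle+\frac{t^2}2\|v\|_{H_i}^2$ is at least $h_i(x+tv)\ge0$ for all real $t$. Hence $\langle\nabla h_i(x),v\rangle^2\le2h_i(x)\|v\|_{H_i}^2$. Taking $t=1$ gives $h_i(y)\le(\sqrt{h_i(x)}+\|v\|_{H_i}/\sqrt2)^2$. ∎

## 3 Shuffling Stochastic Gradient Descent

> **Algorithm 1 (Shuffling SGD).** Input: $x_1^1\in\mathbb R^d$ and deterministic stepsizes $\eta_k>0$.
>
> For $k=1,\dots,K$:
> 1. Choose a permutation $\pi_k$ of $[n]$.
> 2. For $i=1,\dots,n$, set $x_k^{i+1}=x_k^i-\eta_k\nabla f_{\pi_k^i}(x_k^i)$.
> 3. Set $x_{k+1}^1=x_k^{n+1}$.

Under RR, the permutations are independent and uniform. Under SGD, the $nK$ indices $\pi_k^i$ are independent and uniform instead. Let $D=\|x_1^1-x_\star\|$, $\hat\eta=\max_k\eta_k$ and $\Gamma_K=\sum_k\eta_k$. The average iterate and the average gap are
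$$\bar x_K=\sum_{k=1}^K\sum_{i=1}^n\frac{\eta_k}{n\Gamma_K}x_k^i,\qquad \mathcal E_K=\sum_{k=1}^K\sum_{i=1}^n\frac{\eta_k}{n\Gamma_K}\big(f(x_k^i)-f_\star\big).$$
By convexity, $f(\bar x_K)-f_\star\le\mathcal E_K$.

### 3.1 New Rate for RR

For $p\ge1$, define
$$M_p=p\hat LI+\sum_{i=1}^nH_i,\qquad \nu_p(\eta)=\eta^2\operatorname{tr}\big(\Sigma_\star\min\{I,\eta M_p\}\big),$$
where the minimum acts on eigenvalues. The function $\nu_p(\eta)$ is nondecreasing in $p$ and $\eta$, and
$$\min\{1,p\eta\hat L\}\,\eta^2\sigma_\star^2\le\nu_p(\eta)\le\min\{1,\eta\|M_p\|\}\,\eta^2\sigma_\star^2,\qquad\|M_p\|\le n\bar L+p\hat L. \tag{2}$$

**Theorem 1.** Let Assumptions 1–3 hold, and run RR with $\hat\eta\le(2-\varepsilon)/\hat L$ for some $\varepsilon\in(0,1]$. Given $\delta\in(0,1)$, put $p=\log(3/\delta)$ and $\Lambda=1+p\hat\eta\hat L$. With probability at least $1-\delta$,
$$f(\bar x_K)-f_\star\le\mathcal E_K\lesssim\Lambda^2\frac{D^2}{n\Gamma_K}+\Lambda^4\,\frac{\sum_{k=1}^K\nu_p(\eta_k)+p\,\nu_p(\hat\eta)}{\Gamma_K}. \tag{3}$$
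Moreover,
$$\mathbb E[\mathcal E_K]\lesssim\frac{D^2}{n\Gamma_K}+\frac{\sum_{k=1}^K\nu_1(\eta_k)}{\Gamma_K}. \tag{4}$$

The proof is in Subsection 4.4.

Since $\|M_1\|\le2n\bar L$, inequalities (2) and (4) imply Theorem 1 of Liu (2026a), up to an absolute constant. They can give much more. Let $f_i(x)=\ell_i(\langle a_i,x\rangle)$ with $0\le\ell_i''\le L$, unit vectors $a_i$, and $\sum_ia_ia_i^\top=(n/d)I$. With $H_i=La_ia_i^\top$ we have $\|M_1\|\le2nL/d$, whereas $n\bar L=nL$. The small-stepsize noise term improves by a factor of order $d$, and $d$ may equal $n$.

The main content is (3). At every admissible stepsize, it replaces the factor $1/\delta$ by a polynomial in $\log(1/\delta)$. When $\hat\eta\le1/(p\hat L)$, we have $\Lambda\le2$.

**Corollary 1.** Put $\tilde L=\|M_p\|/n\le\bar L+p\hat L/n$ and $\sigma_p^2=(1+p/K)\sigma_\star^2$. For each constant stepsize $\eta\le1/(p\hat L)$, with probability at least $1-\delta$,
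$$\mathcal E_K\lesssim\frac{D^2}{\eta nK}+\min\{1,\eta n\tilde L\}\,\eta\sigma_p^2. \tag{5}$$
For a suitably tuned such stepsize, with probability at least $1-\delta$,
$$\mathcal E_K\lesssim\frac{p\hat LD^2}{nK}+\min\Big\{\frac{\sigma_pD}{\sqrt{nK}},\Big(\frac{\tilde L\sigma_p^2D^4}{nK^2}\Big)^{1/3}\Big\}. \tag{6}$$

### 3.2 Lower Bounds and Comparison with SGD

Given $L,D,\sigma>0$, an *instance* consists of $n$ convex $L$-smooth components in any dimension, with $\sigma_\star\le\sigma$, and a starting point within distance $D$ of a minimizer.

**Theorem 2.** Let $n$ be even and suppose $p=\log(3/\delta)\in[8,n]$. Each of the following holds on some instance with probability greater than $\delta$.

(a) For RR with any given constant stepsize $\eta>0$,
$$f(\bar x_K)-f_\star\gtrsim\min\Big\{LD^2,\ \frac{D^2}{\eta nK}+\Big(1+\frac pK\Big)\min\{1,\eta nL\}\,\eta\sigma^2\Big\}.$$

(b) For $nK$ steps of SGD with any deterministic nonnegative stepsizes, and any deterministic convex combination $\hat x$ of its iterates,
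$$f(\hat x)-f_\star\gtrsim\min\big\{LD^2,\ \sigma D\sqrt{p/(nK)}\big\}.$$

(c) For either method with any constant stepsize, $\mathcal E_K\gtrsim pLD^2/(nK)$.

The proof is in Appendix C.

On these instances $\tilde L\le2L$. Consider bounds below the trivial level $LD^2$. By (a), inequality (5) is sharp at each stepsize in its range, even for $f(\bar x_K)-f_\star$. By (a) and (c), no constant stepsize improves (6).

By (b) and (c), the right side of (6) is never of larger order than the best guarantee on $\mathcal E_K$ for constant-stepsize SGD. The noise term in (b) exceeds the one in (6) by a factor at least
$$\sqrt{\frac p{1+p/K}}\asymp\sqrt{\min\{p,K\}}.$$
Changing the deterministic schedule or the averaging weights of SGD cannot remove this gap.

## 4 Theoretical Analysis

Translate so that $x_\star=0$. For each epoch, define
$$Z_k=\eta_k\sum_{i=1}^nh(x_k^i),\qquad A_k=\eta_k\sum_{i=1}^nh_{\pi_k^i}(x_k^i),$$
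$$S_k=\frac{\eta_k\hat L}2\sum_{i=1}^n\|x_k^{i+1}-x_k^i\|^2,\qquad U_k=\eta_k\max_{j\in[n],\,i\in[n+1]}h_j(x_k^i).$$
A subscript $k{:}l$ denotes the sum over epochs $k,\dots,l$ for $Z,A,S$, and the maximum for $U$. We omit the subscript $1{:}K$. Thus $\mathcal E_K=Z/(n\Gamma_K)$, while $A$ collects the losses that the algorithm samples. Let $\mathcal F_k$ be generated by $\pi_1,\dots,\pi_k$.

Subsection 4.1 states two probabilistic tools. Subsection 4.2 bounds $Z$ in terms of $A$, and Subsection 4.3 bounds $A$ in terms of $\sqrt Z$. Subsection 4.4 combines the two bounds.

### 4.1 Two Core Lemmas

Let $c_0=1170$. For an integer $q\ge1$, put
$$\Delta_q(k,l)=Z_{k:l}-c_0\big(A_{k:l}+qU_{k:l}+q^2S_{k:l}\big).$$

**Lemma 2.** Under RR with $\hat\eta\le2/\hat L$, for every integer $q\ge1$,
$$\mathbb E\Big[\max_{l\le K}\Delta_q(1,l)_+\Big]\le c_0\,8^{-q}\,\mathbb E[A].$$

Earlier analyses use nonexpansiveness to compare two runs that differ by one exchange (Nagaraj et al., 2019; Sherman et al., 2021; Liu, 2026a). We move $q$ components at once. If $Z$ is much larger than $A$, there are many ways to move $q$ components to times at which their losses are large. Yet the moved components can be recovered from the first of them and $O(q)$ further bits, so such runs are rare. The counting is in the spirit of sample compression (Littlestone and Warmuth, 1986).

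The second lemma shows that adapting to the revealed part of a permutation gains little.

**Lemma 3.** Let $b_1,\dots,b_n\in\mathbb R^d$ sum to zero, and put $\omega^2=\sum_i\|b_i\|^2$. Let $\pi$ be a uniform permutation, and let $\xi_i$ be a function of $\pi^1,\dots,\pi^{i-1}$ with $\|\xi_i\|\le1$. For every $r\ge1$, both
$$\max_{l\le n}\Big|\sum_{i\le l}\langle b_{\pi^i},\xi_i\rangle\Big|\qquad\text{and}\qquad\max_{l\le n}\Big\|\sum_{i\le l}b_{\pi^i}\Big\|$$
have $L^r$ norm $\lesssim\sqrt r\,\omega$.

Both lemmas are proved in Appendix A.

### 4.2 Bound I: The Sampled Losses Control the Objective

**Theorem 3.** Run RR with $\hat\eta\le2/\hat L$, and put $\alpha_k=\mathbb E[A_{k:K}\mid\mathcal F_{k-1}]$. For $p\ge1$, with probability at least $1-e^{-p}$,
$$Z\lesssim A+pU+pS+p^2\max_kS_k+\max_k\alpha_k.$$

**Analysis.** Lemma 2 with $q\asymp p$ and Markov's inequality would give the term $p^2S$, which is too large for a sharp rate. We use $q\asymp\sqrt p$ on most of the run, and larger values only on a few exceptional epochs.

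**Proof of Theorem 3.** Let $q_0=\lceil4\sqrt p\rceil$. Divide the run into rounds, the first starting at epoch $1$. A round starting at epoch $k$ *fails* at the first $l\ge k$ for which
$$\Delta_{q_0}(k,l)>c_02^{-q_0}\alpha_k.$$
Its *cost* $Q$ is then the least $q\ge q_0$ with $\Delta_q(l,l)\le c_02^{-q}\alpha_k$. Such a $q$ exists because $Z_l\le nU_l$. If $l<K$, the next round starts at $l+1$. A round that never fails lasts until epoch $K$.

Condition on the history at the start of a round. Lemma 2, applied to the remaining run, shows that the round fails with probability at most $4^{-q_0}$. Applying Lemma 2 to each remaining epoch separately gives
$$\mathbb E\Big[\sum_{l\ge k}\Delta_q(l,l)_+\,\Big|\,\mathcal F_{k-1}\Big]\le c_08^{-q}\alpha_k.$$
So, for $q\ge q_0$, the round fails with $Q>q$ with probability at most $4^{-q}$. If $\alpha_k=0$, these probabilities are zero. It follows that
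$$\mathbb E\big[2^Q\mathbf 1_{\rm fail}\mid\mathcal F_{k-1}\big]\le\sum_{q\ge q_0}2^q4^{1-q}\le\tfrac12.$$

Let $Q_1,\dots,Q_J$ be the costs of the failed rounds. Each round ends at a stopping time, at which its cost is known. Therefore $\mathbb E[2^{Q_1+\dots+Q_J}]\le\sum_{j\ge0}2^{-j}=2$. Except with probability $2\cdot8^{-p}\le e^{-p}$, we have $\sum_jQ_j\le3p$, and hence $J\le3p/q_0\le q_0$.

The epochs split into the $J$ epochs at which a round fails and at most $J+1$ intervening ranges. Use the bound on $\Delta_{Q_j}$ for the former and the bound on $\Delta_{q_0}$ for the latter. Their sum gives
$$Z/c_0\le A+(q_0+6p)U+q_0^2S+9p^2\max_kS_k+(2q_0+1)2^{-q_0}\max_k\alpha_k.$$
Since $4\le q_0\le5\sqrt p$, the claim follows. ∎

### 4.3 Bound II: A Pathwise Bound on the Sampled Losses

For $p\ge1$, put $V_p=n\big(\sum_k\nu_p(\eta_k)+p\,\nu_p(\hat\eta)\big)$.

**Theorem 4.** Run RR with $\hat\eta\le(2-\varepsilon)/\hat L$, and fix $p\ge1$. There are random variables $R\ge\max_k\|x_k^1\|$ and $W\ge0$ such that, for every realization,
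$$A+R^2\lesssim D^2+W+\sqrt{WZ},\qquad pU\le p\hat\eta\hat LR^2+W.$$
Moreover, $\mathbb E[W]\lesssim V_p$, and $W\lesssim V_p$ with probability at least $1-e^{-p}$.

**Analysis.** The vectors $g_i$ sum to zero over an epoch. Their effect therefore depends only on how far the iterates move during that epoch. We bound this movement by comparing with a recent iterate, a device familiar from last-iterate analyses (Shamir and Zhang, 2013). To allow arbitrary schedules, we first group the epochs.

**Lemma 4.** There is a deterministic partition of $[K]$ into consecutive ranges, called *stages*, whose total stepsizes $\gamma_m=\sum_{k\in\text{stage }m}\eta_k$ satisfy
$$\gamma_{m+1}\le4\gamma_m,\qquad\gamma_m\le3\hat\eta,\qquad\sum_m\nu_p(\gamma_m)\lesssim\sum_k\nu_p(\eta_k).$$

Number the steps $t=1,\dots,nK$, and write $x_t,i_t,\eta_t$ for the iterate, component and stepsize at step $t$. Let $P_m$ be the orthogonal projector onto the eigenspaces of $M_p$ with eigenvalue greater than $1/\gamma_m$. Then
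$$v_m:=n\nu_p(\gamma_m)=\gamma_m^2\sum_i\|P_mg_i\|^2+\gamma_m^3\sum_i\|(I-P_m)g_i\|_{M_p}^2. \tag{7}$$
For a step $t$ in stage $m$, define
$$a_t=P_mg_{i_t},\qquad y_1=0,\qquad y_{t+1}=y_t-\eta_t(g_{i_t}-a_t),\qquad z_t=x_t-y_t.$$
The sequence $y_t$ vanishes at every epoch boundary. For $P_m=0$ it is the virtual sequence of Mishchenko et al. (2020), also used by Liu (2026a). Here it absorbs only the noise in directions of low curvature.

**Lemma 5.** With $\beta=\varepsilon/4$, for every $w\in\mathbb R^d$,
$$\|z_{t+1}-w\|^2\le\|z_t-w\|^2-2\beta\eta_th_{i_t}(x_t)+\frac{2\eta_t}\beta h_{i_t}(w+y_t)+\frac{\eta_t^2}\beta\|a_t\|^2-2\eta_t\langle a_t,z_t-w\rangle.$$

Lemmas 4 and 5 are proved in Appendix B.

**Proof of Theorem 4.** Put $H_0=p\hat LI$, so that $M_p=\sum_{j=0}^nH_j$. Define
$$R=\max_{t\le nK+1}\|z_t\|,\qquad Y_m=\gamma_m\sum_{j=0}^n\max_{t\in\text{stage }m}\|y_t\|_{H_j}^2,\qquad X_m=\sum_{t\in\text{stage }m}\eta_t\langle a_t,z_t\rangle.$$
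Terms referring to stage $0$ are zero. Since $z_t=x_t$ at epoch boundaries, $R\ge\max_k\|x_k^1\|$.

*Step 1: movement within a window.* Fix a step $s$ in stage $m-1$ or $m$, and a point $w$ determined by $i_1,\dots,i_{s-1}$. Let $\mathcal I$ consist of the steps from $s$ to the end of stage $m$. Put
$$\Omega_t=\max_{s\le t'\le t}\|z_{t'}-w\|,\qquad\xi_t=\frac{z_t-w}{\Omega_t},\qquad\zeta=\max_{t'\in\mathcal I}\Big|\sum_{t=s}^{t'}\eta_t\langle a_t,\xi_t\rangle\Big|,$$
with $0/0=0$. Let $\Omega$ be the value of $\Omega_t$ just after the last step of $\mathcal I$. Since $\Omega_t$ is nondecreasing, summation by parts, as in Ivgi et al. (2023), gives
$$\Big|\sum_{t=s}^{t'}\eta_t\langle a_t,z_t-w\rangle\Big|\le2\Omega\zeta\qquad(t'\in\mathcal I). \tag{8}$$
Sum Lemma 5 over each prefix of $\mathcal I$. Using (7), (8) and $4\Omega\zeta\le\Omega^2/2+8\zeta^2$, we obtain
$$\Omega^2\lesssim\|z_s-w\|^2+\sum_{t\in\mathcal I}\eta_th_{i_t}(w+y_t)+v_{m-1}+v_m+\zeta^2. \tag{9}$$

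We use two kinds of window:

- The first step $s$ of stage $m$, with $w=0$. Call its variable $\zeta_{m,0}$.
- Any step $s$ of stage $m-1$, with $w=z_s$. Call its variable $\zeta_{m,s}$.

Define
$$W_m=v_{m-1}+v_m+Y_{m-1}+Y_m+\zeta_{m,0}^2+\sum_{s\in\text{stage }m-1}\frac{\eta_s}{n\gamma_{m-1}}\zeta_{m,s}^2,\qquad W=\sum_mW_m.$$

*Step 2: the pathwise inequalities.* Each component receives total stepsize $\gamma_m$ in stage $m$, so $\sum_{t\in\text{stage }m}\eta_th_{i_t}(y_t)\le Y_m/2$. For a window of the first kind, (9) therefore gives
$$\Omega^2\lesssim\|z_s\|^2+W_m. \tag{10}$$
In particular, (8) implies $|X_1|\lesssim D^2+W_1$.

For a window of the second kind, $w+y_t=x_s+y_t-y_s$. By Lemma 1(c),
$$h_{i_t}(w+y_t)\le2h_{i_t}(x_s)+2\|y_t\|_{H_{i_t}}^2+2\|y_s\|_{H_{i_t}}^2.$$
Extend the sum in (9) to both full stages. There each component receives total stepsize $\gamma_{m-1}+\gamma_m\le5\gamma_{m-1}$. Hence
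$$\Omega^2\lesssim n\gamma_{m-1}h(x_s)+Y_{m-1}+Y_m+v_{m-1}+v_m+\zeta_{m,s}^2.$$
Because $\sum_{t\in\text{stage }m}\eta_ta_t=0$, the variable $X_m$ is the difference of two of the sums in (8). So $|X_m|\le4\Omega\zeta_{m,s}$. Average over $s$ with the weights $\eta_s/(n\gamma_{m-1})$, which sum to one. By Cauchy–Schwarz,
$$|X_m|\lesssim\sqrt{W_m}\,\Big(W_m+\sum_{s\in\text{stage }m-1}\eta_sh(x_s)\Big)^{1/2}\qquad(m\ge2).$$
Another application of Cauchy–Schwarz gives $\sum_m|X_m|\lesssim D^2+W+\sqrt{WZ}$.

Now sum Lemma 5 with $w=0$ up to the end of any stage. This bounds $2\beta A$, and $\|z_t\|^2$ at every stage boundary, by $D^2+W/\beta+2\sum_m|X_m|$. Together with (10), this proves the first inequality.

For the second, let $x_t$ be one of the $n+1$ iterates of an epoch $k$ in stage $m$. For every $j\in[n]$,
$$p\eta_kh_j(x_t)\le p\eta_k\hat L\|z_t\|^2+\eta_k\|y_t\|_{H_0}^2\le p\hat\eta\hat LR^2+Y_m.$$

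*Step 3: the size of $W$.* If $\sigma_\star=0$, then $W=0$. Otherwise, condition on all stages before $m-1$. In each epoch $k$ of a stage $m'\in\{m-1,m\}$, apply Lemma 3 conditionally on the preceding epochs. For $\zeta$, use the vectors $\eta_kP_{m'}g_i$, with $\xi_t=0$ before the window starts. For $Y_{m'}$, use the vectors $\eta_kH_j^{1/2}(I-P_{m'})g_i$.

Put $\bar v_m=v_{m-1}+v_m$. Minkowski's inequality over the epochs and (7) give the conditional bounds
$$\|\zeta\|_{L^{2r}}^2\lesssim r\bar v_m,\qquad\|Y_{m'}\|_{L^r}\lesssim r\gamma_{m'}^3\sum_{j=0}^n\sum_i\|(I-P_{m'})g_i\|_{H_j}^2\le r\bar v_m.$$
Thus $\|W_m\|_{L^r}\le Cr\bar v_m$ for all $r\ge1$, with $C$ absolute. Let $\lambda=1/(2eC\max_m\bar v_m)$. Expanding the exponential and using $r^r/r!\le e^r$ gives
$$\mathbb E\big[e^{\lambda W_m}\mid\text{stages before }m-1\big]\le e^{2eC\lambda\bar v_m}.$$
The variable $W_m$ is determined by the first $m$ stages. Apply the tower property to even and odd $m$ separately, and combine the results by Cauchy–Schwarz:
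$$\mathbb E\big[e^{\lambda W/2}\big]\le\exp\Big(eC\lambda\sum_m\bar v_m\Big).$$
Hence $\mathbb E[W]\lesssim\sum_mv_m$, and $W\lesssim\sum_mv_m+p\max_mv_m$ with probability at least $1-e^{-p}$. Both bounds are $\lesssim V_p$ by Lemma 4 and $\nu_p(3\hat\eta)\le27\nu_p(\hat\eta)$. ∎

### 4.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** For any $p\ge1$, write $\Lambda=1+p\hat\eta\hat L$. Lemma 1(a) gives
$$S_k\le2(\eta_k\hat L)^2A_k+\eta_k^3\hat Ln\sigma_\star^2,$$
and (2) gives $p\eta_k^3\hat L\sigma_\star^2\le\Lambda\nu_p(\eta_k)$. Therefore
$$pS+p^2\max_kS_k\le4\Lambda^2A+\Lambda V_p. \tag{11}$$

First take $p=1$, so that $\Lambda\le3$. Lemma 2 with $q=1$, inequality (11) and Theorem 4 yield
$$\mathbb E[Z]\lesssim\mathbb E[A+U+S]\lesssim\mathbb E[A+R^2+W]+V_1\lesssim D^2+V_1+\sqrt{V_1\mathbb E[Z]}.$$
These expectations are finite, since there are finitely many permutations. Thus $\mathbb E[Z]\lesssim D^2+V_1$. As $V_1\le2n\sum_k\nu_1(\eta_k)$, this proves (4). Theorem 4 then also gives $\mathbb E[A]\lesssim D^2+V_1$. Applied to the run restarted at epoch $k$, this shows
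$$\alpha_k\lesssim\|x_k^1\|^2+V_1. \tag{12}$$

Now take $p=\log(3/\delta)$. The events of Theorems 3 and 4 hold together with probability at least $1-2e^{-p}\ge1-\delta$. On their intersection, (11), (12) and $V_1\le V_p$ give
$$Z\lesssim\Lambda^2(A+R^2)+W+\Lambda V_p\lesssim\Lambda^2\big(D^2+V_p+\sqrt{V_pZ}\big).$$
Hence $Z\lesssim\Lambda^2D^2+\Lambda^4V_p$. Dividing by $n\Gamma_K$ proves (3). ∎

**Proof of Corollary 1.** Take $\varepsilon=1$. Then (5) follows from (2), (3) and $\Lambda\le2$. For (6), choose
$$\eta=\min\Big\{\frac1{p\hat L},\ \max\Big\{\frac D{\sigma_p\sqrt{nK}},\Big(\frac{D^2}{n^2K\tilde L\sigma_p^2}\Big)^{1/3}\Big\}\Big\},$$
where the maximum is infinite if $\sigma_\star=0$. (If $D=0$, no steps are needed.) The second term of (5) is then at most the first, and the first is at most the right side of (6). ∎

## 5 Conclusion and Future Work

RR satisfies a high-probability bound under the assumptions previously used for its expected rate. With a tuned stepsize, confidence enters the noise variance through the factor $1+p/K$, compared with $p$ for SGD.

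Some questions remain. For stepsizes above $1/(p\hat L)$, we do not know whether the powers of $\Lambda$ in (3) are needed. The factor $p$ in the first term of (6) is shown to be necessary for the average gap, but not for the gap at the average iterate. We have also not tracked the dependence on $\varepsilon$, which Liu (2026b) does in expectation.

## Appendix A. Missing Proofs of Core Lemmas

### A.1 Proof of Lemma 2

*Step 1: time stamps.* An *item* $e=(k,i)$ stands for component $i$ in epoch $k$. Give the items independent stamps $\tau_e$, uniform on $I_e=(k-1,k)$. Let $x^\tau(t)$ be obtained from $x_1^1$ by applying the maps $x\mapsto x-\eta_k\nabla f_i(x)$ of all items with $\tau_e<t$, in order of their stamps. This realizes RR. Ties have measure zero and are ignored.

For $e=(k,i)$, put
$$\kappa_k=\sqrt{\eta_k\hat L/2},\qquad u_e=\sqrt{\eta_kh_i},\qquad s_e=\kappa_k\eta_k\|\nabla f_i(x^\tau(\tau_e))\|.$$
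By Lemma 1(c), $u_e$ is $\kappa_k$-Lipschitz. Summing over the items of epoch $k$, we have $A_k=\sum_eu_e(x^\tau(\tau_e))^2$ and $S_k=\sum_es_e^2$.

*Step 2: blocks.* Fix $\theta>0$. Call an item $e$ *large* if $u_e(x^\tau(\tau_e))>\theta$. Call a pair $(e,t)$ with $t\in I_e$ a *hazard* if
$$u_e(x^\tau(t))>3\theta\qquad\text{and}\qquad qs_e\le\theta.$$
Measure sets of pairs by counting measure in $e$ times Lebesgue measure in $t$. Let $N_l(\theta)$ be the number of large items, and $\mu_l(\theta)$ the mass of hazards, in the first $l$ epochs.

Cut $(0,K)$ from left to right into intervals, called *blocks*, each of hazard mass exactly $65q$. This leaves a remainder of smaller mass. A block is *bad* if it contains at most $q$ stamps of large items. Let $\mathrm{Bad}(\theta)$ be the number of bad blocks. At most $N_l(\theta)/q$ blocks inside $(0,l)$ are not bad, so
$$\mu_l(\theta)\le65N_l(\theta)+65q+65q\,\mathrm{Bad}(\theta). \tag{13}$$
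Steps 3 and 4 show that
$$\mathbb E[\mathrm{Bad}(\theta)]\le16^{-q}\,\mathbb E[N_K(\theta)]. \tag{14}$$

*Step 3: moving $q$ items.* A *selection* for $\tau$ is a sequence of hazards $(e_1,t_1),\dots,(e_q,t_q)$ with distinct items and with $t_1<\dots<t_q$ in one bad block. Each item carries mass at most $1$. Every bad block therefore supplies selections of total volume at least $(64q)^q/q!\ge64^q$.

Fix distinct items $e_1,\dots,e_q$. Given $\tau$ and times $t_j\in I_{e_j}$, obtain $\tau'$ by changing the stamp of each $e_j$ to $t_j$. Let $r_j$ be the fractional part of its old stamp. The map $(\tau,t_1,\dots,t_q)\mapsto(\tau',r)$ is a volume-preserving bijection onto $\prod_eI_e\times(0,1)^q$.

Let $\mathcal T(\tau',r)$ be the set of tuples $(e_1,\dots,e_q)$ for which the preimage of $(\tau',r)$ is a selection. Summing over tuples gives
$$64^q\,\mathbb E[\mathrm{Bad}(\theta)]\le\int|\mathcal T(\tau',r)|\,d\tau'\,dr.$$
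To prove (14), it suffices to show that $|\mathcal T(\tau',r)|$ is at most $4^q$ times the number of large items under $\tau'$.

*Step 4: recovering the moved items.* Take a tuple in $\mathcal T(\tau',r)$, with preimage $(\tau,t_1,\dots,t_q)$. Obtain $\tau^j$ from $\tau'$ by restoring the old stamps of $e_1,\dots,e_{j-1}$. It is determined by $(\tau',r,e_1,\dots,e_{j-1})$.

Up to time $t_j$, the run under $\tau^j$ is the run under $\tau$ with some of $e_j,\dots,e_q$ omitted. An omitted item $e_{j'}$ satisfies $\tau_{e_{j'}}<t_j\le t_{j'}$, so it belongs to the epoch $k$ that contains $t_j$. The two runs therefore agree before epoch $k$.

Within epoch $k$, a common step does not increase their distance, by Lemma 1(b). An omitted step increases it by at most $s_{e_{j'}}/\kappa_k\le\theta/(q\kappa_k)$. Consequently,
$$\big|u_e(x^{\tau^j}(t))-u_e(x^\tau(t))\big|\le\theta\qquad\text{whenever }t\in I_e,\ t\le t_j. \tag{15}$$

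Say that $e$ is *flagged in run $j$* if $u_e(x^{\tau^j}(\tau_e^j))>2\theta$. By (15), $e_j$ is flagged in run $j$. In particular, $e_1$ is large under $\tau^1=\tau'$.

For $j\ge2$, let $c_j$ count the items flagged in run $j$ with $\tau_e^j\in(t_{j-1},t_j)$. Such an item is not among $e_j,\dots,e_q$, so $\tau_e^j=\tau_e$. By (15), it is large under $\tau$. The intervals $(t_{j-1},t_j)$ are disjoint and lie in one bad block. Hence $c_2+\dots+c_q\le q$.

The item $e_j$ is the $(c_j+1)$-th flagged item in run $j$ after time $\tau'_{e_{j-1}}$. By induction, $(e_1,c_2,\dots,c_q)$ determines the tuple. There are $\binom{2q-1}{q-1}\le4^q$ possible sequences $(c_2,\dots,c_q)$. This proves (14).

*Step 5: integrating over $\theta$.* For $u,s\ge0$,
$$\int_0^\infty18\theta\,\mathbf 1\{u>3\theta,\ qs\le\theta\}\,d\theta=(u^2-9q^2s^2)_+.$$
Also, $\int_0^\infty18\theta N_l(\theta)\,d\theta=9A_{1:l}$, and $\mu_l(\theta)=0$ when $9\theta^2\ge U_{1:l}$. Thus (13) gives, for every $l$,
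$$\sum_{e\in[l]\times[n]}\int_{I_e}u_e(x^\tau(t))^2\,dt\le585A_{1:l}+65qU_{1:l}+9q^2S_{1:l}+\Xi,$$
where $\Xi=65q\int_0^\infty18\theta\,\mathrm{Bad}(\theta)\,d\theta$. By (14) and $q\le2^q$, we have $\mathbb E[\Xi]\le585\cdot8^{-q}\,\mathbb E[A]$.

Finally, condition on $\mathcal F_K$. The $n+1$ gaps into which the stamps cut an epoch are independent of its permutation, and each has mean $1/(n+1)$. The left side therefore has conditional expectation
$$\frac n{n+1}\sum_{k\le l}\eta_k\sum_{i=1}^{n+1}h(x_k^i)\ge\frac12Z_{1:l}.$$
So $\Delta_q(1,l)\le2\,\mathbb E[\Xi\mid\mathcal F_K]$ for all $l$, which proves the lemma. ∎

### A.2 Proof of Lemma 3

Assume $\omega>0$ and fix $\rho\ge1$. Let $w_i=b_i$ if $\|b_i\|\le\omega/\sqrt\rho$, and $w_i=0$ otherwise. Then $\sum_i\|b_i-w_i\|\le\sqrt\rho\,\omega$. Define
$$G_l=\sum_{i>l}w_{\pi^i},\qquad\chi_l=\sum_{i>l}\|w_{\pi^i}\|^2,\qquad\phi_l=\sqrt{\|G_l\|^2+2\chi_l}.$$
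Since the $b_i$ sum to zero, $\phi_0\le\sqrt{3\rho}\,\omega$. Write $\mathbb E_l$ for expectation given $\pi^1,\dots,\pi^l$. For $l<n$,
$$\mathbb E_l[\phi_{l+1}^2]=\phi_l^2-\frac{2\|G_l\|^2+\chi_l}{n-l}\le\Big(1-\frac1{2(n-l)}\Big)\phi_l^2.$$
By Jensen's inequality, $\mathbb E_l[\phi_{l+1}]\le\phi_l-\phi_l/(4(n-l))$. On the other hand,
$$\mathbb E_l\langle w_{\pi^{l+1}},\xi_{l+1}\rangle=\frac{\langle G_l,\xi_{l+1}\rangle}{n-l}\le\frac{\phi_l}{n-l}.$$
Thus $d_l=\langle w_{\pi^l},\xi_l\rangle+4(\phi_l-\phi_{l-1})$ satisfies $\mathbb E_{l-1}[d_l]\le0$.

As $\phi_l$ is the Euclidean norm of $(G_l,\sqrt{2\chi_l})$, we have $|\phi_l-\phi_{l-1}|\le\sqrt3\|w_{\pi^l}\|$. Hence $|d_l|\le8\|w_{\pi^l}\|$ and $\sum_ld_l^2\le64\omega^2$.

Take $\lambda=\sqrt\rho/(16\omega)$, so that $|\lambda d_l|\le1/2$. Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process $\exp\big(\sum_{i\le l}(\lambda d_i-\lambda^2d_i^2)\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\rho}$, every partial sum of the $d_i$ is at most $\rho/\lambda+64\lambda\omega^2=20\sqrt\rho\,\omega$. On this event,
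$$\max_l\sum_{i\le l}\langle b_{\pi^i},\xi_i\rangle\le20\sqrt\rho\,\omega+4\phi_0+\sqrt\rho\,\omega\le28\sqrt\rho\,\omega.$$
Apply this also to $-\xi_i$, and integrate the tail over $\rho$. This proves the first moment bound.

For the second, let $\psi(x)=\sqrt{\|x\|^2+\omega^2}$, which is $1$-Lipschitz and $(1/\omega)$-smooth. With $\xi_i=\nabla\psi(\sum_{j<i}b_{\pi^j})$,
$$\Big\|\sum_{i\le l}b_{\pi^i}\Big\|\le\psi\Big(\sum_{i\le l}b_{\pi^i}\Big)\le\frac{3\omega}2+\sum_{i\le l}\langle b_{\pi^i},\xi_i\rangle.$$
The first bound now applies. ∎

## Appendix B. Missing Proofs of Lemmas for Bound II

### B.1 Proof of Lemma 4

Build the stages backward, starting from the stage $\{K\}$. Given a stage of total stepsize $\gamma$, the preceding stage is the shortest adjacent range of earlier epochs with total at least $\gamma/4$. If the remaining epochs total less than $\gamma/4$, merge them into the current stage and stop. This ensures $\gamma_{m+1}\le4\gamma_m$.

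Consider the stages before the final merge. Let $k_m$ be the first epoch of stage $m$, and set $\gamma_{m+1}=0$ for the last stage. By minimality,
$$\gamma_m\le\gamma_{m+1}/4+\eta_{k_m}\le\max\{\gamma_{m+1}/2,\ 2\eta_{k_m}\}.$$
Backward induction gives $\gamma_m\le2\hat\eta$. By definition, $\nu_p(\eta/2)\le\nu_p(\eta)/4$, and $\nu_p(c\eta)\le c^3\nu_p(\eta)$ for $c\ge1$. Hence
$$\nu_p(\gamma_m)\le\tfrac14\nu_p(\gamma_{m+1})+8\nu_p(\eta_{k_m}).$$
Summing gives $\sum_m\nu_p(\gamma_m)\le\frac{32}3\sum_k\nu_p(\eta_k)$. The final merge multiplies $\gamma_1$ by at most $5/4$, so all three claims hold. ∎

### B.2 Proof of Lemma 5

Write $i=i_t$, $x'=w+y_t$, $G=\nabla h_i(x_t)$ and $G'=\nabla h_i(x')$. Then $z_t-w=x_t-x'$ and $z_{t+1}=z_t-\eta_t(G+a_t)$. By Lemma 1(a),
$$\langle G,x_t-x'\rangle\ge h_i(x_t)-h_i(x')+\frac{\|G-G'\|^2}{2\hat L}.$$
Use $\|G-G'\|^2\ge(1-\beta)\|G\|^2-(1/\beta-1)\|G'\|^2$, together with $\|G'\|^2\le2\hat Lh_i(x')$ and $\|G\|^2\le2\hat Lh_i(x_t)$. This gives
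$$\langle G,x_t-x'\rangle\ge\beta h_i(x_t)-\frac{h_i(x')}\beta+\frac{1-\beta}{\hat L}\|G\|^2.$$
Now expand $\|z_{t+1}-w\|^2$ and use $\|G+a_t\|^2\le\|G\|^2/(1-\beta)+\|a_t\|^2/\beta$. The coefficient of $\|G\|^2$ is nonpositive, because $\eta_t\hat L\le2-\varepsilon\le2(1-\beta)^2$. Dropping that term proves the lemma. ∎

## Appendix C. Proof of Theorem 2

Put $T=nK$ and $r=\lfloor p/8\rfloor$. Then $r\ge1$, $p/16\le r\le n/8$, and
$$\tfrac16(3/32)^r\ge\tfrac16e^{-0.3p}>3e^{-p}=\delta.$$

We use a standard blocking estimate (cf. Montgomery-Smith, 1990). For independent uniform signs $\epsilon_j$, real numbers $w_j$, and $m\ge r$,
$$\Pr\Big(\sum_{j=1}^mw_j\epsilon_j\ge\sqrt{\frac r{8m}}\sum_{j=1}^m|w_j|\Big)\ge\Big(\frac3{32}\Big)^r. \tag{16}$$
To see this, split the indices into $r$ groups of size at most $2m/r$. By the Paley–Zygmund inequality and symmetry, the sum over a group is at least half the Euclidean norm of its weights with probability at least $3/32$. Independence and Cauchy–Schwarz give (16).

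**Part (a).** We take the worst of three instances.

*The initial distance.* Let every component be $\lambda_0x^2/2$, where $\lambda_0=\min\{L,1/(2\eta T)\}$, and start at $D$. All iterates are at least $D/2$. So $f(\bar x_K)-f_\star\gtrsim\min\{LD^2,D^2/(\eta T)\}$ surely.

The other two instances start at the minimizer $0$. They use an asymmetric piecewise quadratic, following Rajput et al. (2020), Cha et al. (2023) and Liu (2026b). Let $\lambda=\min\{L,1/(4\eta n)\}$, and define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(x)=\min\{\lambda x,\lambda x/8\}=\frac\lambda{16}(9x-7|x|).$$
Note that $n\lambda\eta^2\sigma^2\asymp\min\{1,\eta nL\}\eta\sigma^2$.

*The noise term with factor $p/K$.* Let half of the components be $\varphi(x)+\sigma x$ and half be $\varphi(x)-\sigma x$. The update is $x_{t+1}=x_t-\eta\varphi'(x_t)+\eta\sigma\epsilon_t$, where the signs in each epoch form a uniformly random balanced sequence. For any choice of $\lambda_t\in\{\lambda,\lambda/8\}$,
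$$x_{t+1}\ge(1-\eta\lambda_t)x_t+\eta\sigma\epsilon_t.$$
Define $w_T=0$ and $w_{t-1}=1+(1-\eta\lambda_t)w_t\ge0$. Multiply the last inequality by $w_t$ and sum over $t$ to obtain
$$T\bar x_K\ge\eta\sigma\sum_{t=1}^Tw_t\epsilon_t. \tag{17}$$

Let $\tau=1/(\eta\lambda)\ge4n$. Going backward, use $\lambda_t=\lambda/8$ throughout epoch $k$ if $w_{kn}\le3\tau$, and $\lambda_t=\lambda$ otherwise. By induction, $w_t\le4\tau$ at all times:

- In the first case, $w_t\le3\tau+n$ throughout the epoch, and $w_{t-1}-w_t=1-w_t/(8\tau)\in[1/2,1]$.
- In the second, $w_t\ge3\tau-3n\ge2\tau$ throughout the epoch, and $w_{t-1}-w_t=1-w_t/\tau\in[-3,-1]$.

Pair each step $t$ in the first half of an epoch with $t+n/2$. In both cases, $|w_t-w_{t+n/2}|\ge n/4$.

Call a pair *mixed* if its signs differ. Each pair is mixed with probability at least $1/2$. So, with probability at least $1/3$, at least $T/8\ge r$ of the $T/2$ pairs are mixed. Condition on the set of mixed pairs. Their orientations are independent uniform signs, independent of the signs of the other pairs. The contribution of the other pairs to (17) is symmetric, so it is nonnegative with probability at least $1/2$.

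By (16), $\sum_tw_t\epsilon_t\ge n\sqrt{rT}/32$ with probability at least $\frac16(3/32)^r>\delta$. On this event $\bar x_K\gtrsim\eta\sigma\sqrt{np/K}$, and
$$f(\bar x_K)-f_\star\gtrsim\frac pK\,n\lambda\eta^2\sigma^2.$$

*The noise term with factor $1$.* In $\mathbb R^n$, with standard basis $e_1,\dots,e_n$, let
$$f_i(x)=\sum_{j=1}^n\varphi(x[j])+\sigma\langle e_i-\mathbf 1/n,x\rangle.$$
Then $\sigma_\star\le\sigma$. Fix a coordinate $j$ and denote its value by $x_t$. It satisfies
$$x_{t+1}=x_t-\eta\varphi'(x_t)+\eta\sigma\big(1/n-\mathbf 1\{i_t=j\}\big).$$
Let $y_t$ be the sum of the last term over the steps before $t$. Then $|y_t|\le\eta\sigma$. The number $x_{t+1}-y_{t+1}$ is a convex combination of $x_t-y_t$ and $-y_t$. Hence $|x_t-y_t|\le\eta\sigma$ and $|x_t|\le2\eta\sigma$ for all $t$.

Since $\eta\lambda\le1/(4n)$, each step with $i_t\ne j$ increases $x_t$ by at least $\eta\sigma/(2n)$. Every epoch contains $n/2$ consecutive iterates separated by such steps. Therefore $\frac1T\sum_t|x_t|\gtrsim\eta\sigma$. Summing the recursion gives
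$$\frac9T\sum_{t=1}^Tx_t=\frac7T\sum_{t=1}^T|x_t|-\frac{16x_{T+1}}{\eta\lambda T}.$$
If $\eta\lambda T\ge C_1$ for a large enough absolute constant $C_1$, every coordinate of $\bar x_K$ is $\gtrsim\eta\sigma$. Then $f(\bar x_K)-f_\star\gtrsim n\lambda\eta^2\sigma^2$ surely.

Otherwise, $\eta LT<C_1$ or $K<4C_1$. In the former case, the first instance already gives $\Omega(LD^2)$. In the latter, $p/K\gtrsim1$, so the second instance suffices. This proves (a).

**Part (b).** Let $\mu=\min\{LD,\sigma\sqrt{r/(8T)}\}$. Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\max\{-\mu,\min\{Lx,\mu\}\}$. Let half of the components be $\psi(x)+\sigma x$ and half be $\psi(x)-\sigma x$, and start at $D$.

Under SGD, $x_{t+1}\ge x_t+\eta_t(\sigma\epsilon_t-\mu)$ with independent uniform signs $\epsilon_t$. Thus
$$\hat x\ge D+\sum_{t=1}^Tw_t(\sigma\epsilon_t-\mu)$$
for some deterministic $w_t\ge0$. By (16), $\hat x\ge D$ with probability greater than $\delta$. In that case $f(\hat x)-f_\star\ge\psi(D)\ge\mu D/2$, as required.

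**Part (c).** Let half of the components be $Lx^2/2$ and half be zero, and start at $D$. Since $r\le n/8$, either method uses only zero components in its first $r$ steps with probability at least $3^{-r}>\delta$. On this event, $\mathcal E_K\ge rLD^2/(4T)\gtrsim pLD^2/T$. ∎
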